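\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,float}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\floatstyle{boxed}
\restylefloat{figure}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\ketbra}[1]{|#1\rangle\!\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\Pisym}{\Pi_{\mathrm{sym}}}
\newcommand{\bA}{\bm{A}} \newcommand{\bB}{\bm{B}}
\newcommand{\bG}{\bm{G}} \newcommand{\bH}{\bm{H}}
\newcommand{\bK}{\bm{K}} \newcommand{\bU}{\bm{U}}
\newcommand{\bX}{\bm{X}} \newcommand{\bY}{\bm{Y}}
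\newcommand{\bZ}{\bm{Z}} \newcommand{\bg}{\bm{g}}
\newcommand{\bz}{\bm{z}} \newcommand{\bxi}{\bm{\xi}}
\newcommand{\halpha}{\widehat{\bm{\alpha}}}
\newcommand{\hphi}{\widehat{\bm{\phi}}}
\newcommand{\hrho}{\widehat{\bm{\rho}}}

\title{Beating the Keyl--Werner algorithm does not require bucketing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that $O(d^2/(\eps\log d)^2)$ copies of a $d$-dimensional state $\rho$ suffice to learn its spectrum within total variation distance $\eps$, for every $\eps\in(0,1)$. This implies the theorem of Pelecanos, Spilecki, Tang, and Wright that the Keyl--Werner algorithm is not optimal. The bound itself is due to Bakshi, Singh, and Tan. Unlike both earlier proofs, ours needs no bucketing, no weak Schur sampling, and no variance analysis of quantum moment estimators.

The main tool is an exact reduction to a classical problem: one measurement on a Poisson number of copies returns the matrix $\sqrt{\rho}$, times a random unitary, plus independent Gaussian noise.
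\end{abstract}

\tableofcontents

\section{Introduction}

How many copies of a mixed state $\rho\in\C^{d\times d}$ does it take to learn its eigenvalues $\alpha_1\geq\dots\geq\alpha_d$? For twenty-five years, the best answer came from the algorithm of Keyl and Werner~\cite{KW01}. It reaches total variation error $\eps$ with $\Theta(d^2/\eps^2)$ copies~\cite{OW15,OW16}, which is already enough to learn all of $\rho$. In 2026, Pelecanos, Spilecki, Tang, and Wright~\cite[Theorem~1.1]{PSTW26} proved that the eigenvalues are cheaper than the state: with success probability $0.99$, they can be learned from
\begin{equation}\label{eq:pstw}
    O\Big(\frac{d^2\cdot(\log\log d)^2}{\eps^4\cdot(\log d)^2}\Big)
\end{equation}
copies. Bakshi, Singh, and Tan~\cite{BST26} then improved this to $O(d^2\min\{(\eps\log d)^{-2},(\eps\log d)^{-4}\})$, matching a lower bound of Wang~\cite{Wan26}.

Both algorithms follow the plan of local moment matching~\cite{HJW18,PTTW25}. They begin by \emph{bucketing}, that is, by learning a projector which separates the large eigenvalues of $\rho$ from the small ones. They then estimate the moments of the small bucket and fit a spectrum to them. Each stage takes substantial work to analyze, so it is natural to ask how much of this plan is needed.

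\subsection{Spectrum estimation without bucketing}

We give a direct proof of the following theorem, by an algorithm which treats all eigenvalues alike.

\begin{theorem}\label{thm:main}
Let $d\geq2$ and $\eps\in(0,1)$. There is an algorithm that uses
\begin{equation*}
    O\Big(\frac{d^2}{\eps^2\cdot(\log d)^2}\Big)
\end{equation*}
copies of an arbitrary state $\rho\in\C^{d\times d}$ with spectrum $\alpha$, and returns a sorted probability vector $\halpha$ such that $\Pr[\dtv(\alpha,\halpha)\leq\eps]\geq0.99$.
\end{theorem}

This implies~\eqref{eq:pstw} for all $d$ and $\eps$, and by~\cite{Wan26} it is optimal when $\eps=O(1/\log d)$. It is one of the two bounds in~\cite{BST26}, so what is new here is the algorithm and its proof. We do not recover their other bound, which is better when $\eps\gg1/\log d$.

\paragraph{Comparison to earlier proofs.}
The proof in~\cite{PSTW26} starts from Chiribella's theorem, computes a moment generating function, and deduces a relative error bound for tomography. This bound controls the misclassification and alignment errors of bucketing. The proof then imports a representation-theoretic variance bound, extends it to subnormalized states, and imports a local moment matching theorem. The proof in~\cite{BST26} takes the bucketing algorithm and the moment estimators of~\cite{PSTW26} as black boxes. It analyzes the second stage using a quantum Efron--Stein decomposition and bounds on the higher derivatives of Chebyshev polynomials. (For the related task of entropy estimation, Chen, Gao, and Wang~\cite{CGW26} use such a decomposition without bucketing.)

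Our proof consists of three computations, each under a page: a probability density (Theorem~\ref{thm:tool}), a first derivative (Lemma~\ref{lem:estimate}), and a Fourier transform (Lemma~\ref{lem:stable}). Beyond basic analysis and linear algebra, the only results we quote are Gaussian concentration and the expected norm of a Gaussian matrix.

\subsection{An exact Gaussian model for tomography}

In classical distribution learning, drawing a Poisson number of samples makes the entries of the histogram independent. Our main tool says that the same device makes the errors of a natural tomography measurement independent, and in fact exactly Gaussian. A \emph{Ginibre matrix} is a $d\times d$ matrix of independent standard complex Gaussians.

\begin{theorem}[The Gaussian model]\label{thm:tool}
For every $n>0$, there is a measurement on $\mathrm{Poisson}(n)$ copies of $\rho$ whose outcome is distributed as
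\begin{equation*}
    \bY=\sqrt{\rho}\,\bU+\frac{1}{\sqrt n}\,\bG,
\end{equation*}
where $\bU$ is a Haar-random unitary and $\bG$ is an independent Ginibre matrix.
\end{theorem}

Everything after this measurement is classical. The singular values of $\sqrt\rho\,\bU$ are $\sqrt{\alpha_1},\dots,\sqrt{\alpha_d}$, and we must estimate them through the noise.

\paragraph{Related measurements.}
Up to a random rescaling, this is the measurement of~\cite{PSTW25}: the random purification channel~\cite{TWZ25} followed by Hayashi's measurement~\cite{Hay98}. A rescaling by a Gamma random variable already appears in the analysis of~\cite{PSTW26}, where it simplifies the moments. Nayak and Zhou~\cite{NZ26} use a Gaussian joint measurement whose outcome is conditionally Gaussian outside the support of $\rho$, and Rubin~\cite{Rub26} relates Keyl-type measurements to heterodyne detection. What we add is the Poisson number of copies. In the language of quantum optics, this turns the purified copies into a coherent state, on which heterodyne detection is well known to have a Gaussian outcome.

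\paragraph{The classical problem.}
Th\'epaut and Verzelen~\cite{TV21} estimate singular values under real Gaussian noise, and they also gain a logarithmic factor. Their error grows in proportion to an assumed upper bound on the singular values. Such a bound is what bucketing supplies, and we will have to do without one.

\subsection{Open problems}

We do not know whether a similarly short argument gives the bound $O(d^2/(\eps\log d)^4)$ of~\cite{BST26}. Also, like~\eqref{eq:pstw}, Theorem~\ref{thm:main} concerns only the number of copies. Our last step is a nonconvex least-squares fit, and we leave its running time open.

\section{Technical overview}

The noise in Theorem~\ref{thm:tool} has operator norm $O(\sqrt{d/n})$, so the singular values of $\bY$ locate each $\sqrt{\alpha_j}$ to within that amount. This already gives the Keyl--Werner rate. We need to improve the resolution by a factor of $\log d$.

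\paragraph{Cosines in place of moments.}
Moment methods use bucketing because one large eigenvalue dominates $\sum_j\alpha_j^k$. We instead estimate the \emph{cosine sums}
\begin{equation}\label{eq:phi}
    \phi_\alpha(t):=\sum_{j=1}^d\cos\big(t\sqrt{\alpha_j}\big),
\end{equation}
to which each eigenvalue contributes at most $1$ in absolute value. If $M=\sqrt\rho\,U$, then the Hermitian matrix $\big(\begin{smallmatrix}0&M\\M^\dagger&0\end{smallmatrix}\big)$ has eigenvalues $\pm\sqrt{\alpha_j}$, so $2\phi_\alpha(t)$ is the trace of a matrix exponential.

\paragraph{Cancelling noise with noise.}
Substituting $\bY$ for $M$ adds Hermitian Gaussian noise to this matrix, which biases the trace. We therefore add \emph{anti}-Hermitian Gaussian noise of the same size ourselves. The total noise then has independent, circularly symmetric entries, and such noise does not bias a holomorphic function. This is a matrix form of Stefanski's method of adding imaginary noise~\cite{Ste89}. The Hermitian part of the matrix generates a unitary, so only our own noise can make the exponential large. The variance therefore grows by a factor of just $\exp(O(|t|\sqrt{d/n}))$, \emph{whatever the spectrum of $\rho$}. We can afford a small power of $d$ here, so we can use all frequencies up to $T=\Theta(\sqrt{n/d}\cdot\log d)$.

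\paragraph{Fitting a spectrum.}
Frequencies up to $T$ locate the numbers $\sqrt{\alpha_j}$ to within about $1/T$ on average. This gives total error about $\sum_j\sqrt{\alpha_j}/T\leq\sqrt d/T=O(d/(\sqrt n\log d))$, as desired. We make this precise with a weighted least-squares fit and Jackson smoothing, a Fourier counterpart of Chebyshev moment matching~\cite{MMRS25,BST26}. As in~\cite{BST26}, the analysis exploits the fact that a difference of eigenvalue counting functions is integer-valued.

\section{Preliminaries}

\subsection{Notation}

Random variables are in \textbf{boldface}, and logarithms are natural. The Frobenius and operator norms are $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$. We write $\Delta$ for the set of probability vectors in $\R^d$ with nonincreasing entries, and $\dtv(\alpha,\beta)=\frac12\sum_j|\alpha_j-\beta_j|$. A matrix $A\in\C^{d\times d}$ is identified with the vector $\ket A=\sum_{j,k}A_{jk}\ket j\ket k$, so that
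\begin{equation*}
    \braket AB=\tr(A^\dagger B),\qquad (A\otimes I)\ket B=\ket{AB},\qquad \tr_{\mathsf 2}\ketbra A=AA^\dagger.
\end{equation*}

\subsection{Complex Gaussians}

A standard complex Gaussian vector $\bg\in\C^D$ has density $\pi^{-D}e^{-\norm z^2}$. Its law, which we call $\gamma$, is invariant under unitaries and under complex conjugation. Expanding the square shows that
\begin{equation}\label{eq:shift}
    \mu+\bg\quad\text{has density}\quad z\mapsto\exp\big(2\operatorname{Re}\braket z\mu-\norm\mu^2\big)\quad\text{with respect to }\gamma.
\end{equation}
For a multi-index $k$, write $z^k=\prod_jz_j^{k_j}$, $k!=\prod_jk_j!$, and $|k|=\sum_jk_j$. The monomials $\bg^k$ are orthogonal, and $\E|\bg^k|^2=k!$. In the usual orthonormal basis of the symmetric subspace, the coordinates of $\ket\bg^{\otimes m}$ are $\sqrt{m!/k!}\cdot\bg^k$ for $|k|=m$. Hence, with $\Pisym$ the projector onto that subspace,
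\begin{equation}\label{eq:povm}
    \E\ketbra\bg^{\otimes m}=m!\cdot\Pisym.
\end{equation}
The next two lemmas are also standard.

\begin{lemma}[Poincar\'e inequality for entire functions]\label{lem:poincare}
If $F:\C^D\to\C$ is entire, with complex gradient $\nabla F$, then $\E|F(\bg)-F(0)|^2\leq\E\norm{\nabla F(\bg)}^2$.
\end{lemma}

\begin{proof}
Any entire function $F(z)=\sum_kc_kz^k$ satisfies $\E|F(\bg)|^2=\sum_kk!\,|c_k|^2$: average over the phases of the coordinates by Parseval, and then over their moduli by Tonelli. Applying this to $F-F(0)$ and to each partial derivative, the claim becomes $\sum_{k\neq0}k!\,|c_k|^2\leq\sum_k|k|\cdot k!\,|c_k|^2$.
\end{proof}

\begin{lemma}[The norm of a Ginibre matrix]\label{lem:norm}
For all $s\geq0$, $\E e^{s\norm\bG_\infty}\leq e^{3s\sqrt d+s^2/2}$.
\end{lemma}

\begin{proof}
Write $\bG=(\bG_1+i\bG_2)/\sqrt2$, where $\bG_1,\bG_2$ have independent real $N(0,1)$ entries. Each has expected operator norm at most $2\sqrt d$~\cite[Theorem~7.3.1]{Ver18}, so $\E\norm\bG_\infty\leq3\sqrt d$. Also, $\norm\bG_\infty$ is a $1$-Lipschitz function of these entries, and any $1$-Lipschitz function $f$ of independent $N(0,1)$ variables obeys $\E e^{s(f-\E f)}\leq e^{s^2/2}$~\cite[Theorem~5.5]{BLM13}.
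\end{proof}

\subsection{The random purification channel}

The following channel is due to Tang, Wright, and Zhandry~\cite{TWZ25}. To stay self-contained, we include the construction of Girardi, Mele, and Lami~\cite{GML25}.

\begin{lemma}[Random purification]\label{lem:purify}
For each $m$ there is a quantum channel $\Phi_m$ such that, for every state $\rho\in\C^{d\times d}$ and with $\bU$ Haar-random,
\begin{equation*}
    \Phi_m(\rho^{\otimes m})=\E_{\bU}\ketbra{\sqrt\rho\,\bU}^{\otimes m}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $R=\E\ketbra\bU^{\otimes m}$ and $\Phi_m(\sigma)=\sqrt R\,(\sigma\otimes I)\sqrt R$, where $I$ acts on the $m$ purifying registers. Tracing these registers out of $R$ leaves the identity, so the completely positive map $\Phi_m$ preserves trace.

By Haar invariance, $R$ commutes with $(e^{izH})^{\otimes m}\otimes I$ for all Hermitian $H$ and real $z$. The commutator is entire in $z$, so it also vanishes at $z=-i$. Since $\sqrt\rho$ is a limit of matrices $e^H$, both $R$ and $\sqrt R$ commute with $S=\sqrt\rho^{\,\otimes m}\otimes I$. Thus $\Phi_m(\rho^{\otimes m})=\sqrt R\,S^2\sqrt R=SRS$, which is the claimed state.
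\end{proof}

\section{The Gaussian measurement}

In this section, we prove Theorem~\ref{thm:tool} using the measurement in Figure~\ref{fig:measurement}. Here $\gamma$ is the law of a Ginibre matrix.

\begin{figure}[H]
Given a rate $n>0$ and a supply of copies of $\rho$:
\begin{enumerate}
    \item Draw $\bm m\sim\mathrm{Poisson}(n)$, and apply $\Phi_{\bm m}$ to $\bm m$ copies of $\rho$.
    \item Perform the POVM $\big\{\frac1{\bm m!}\ketbra X^{\otimes\bm m}\,\gamma(dX)\big\}$, and call the outcome $\bX\in\C^{d\times d}$.
    \item Output $\bY=\bX/\sqrt n$.
\end{enumerate}
\caption{The Gaussian measurement.}
\label{fig:measurement}
\end{figure}

By~\eqref{eq:povm}, Step~2 is a valid POVM on the symmetric subspace, where the purified state is supported. When $\bm m=0$, it just draws $\bX$ from $\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:tool}]
Fix $X$, and let $\bz=\braket X{\sqrt{n\rho}\,\bU}$. By Lemma~\ref{lem:purify}, the density of $\bX$ at $X$, with respect to $\gamma$, is
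\begin{equation*}
    \sum_{m\geq0}\frac{e^{-n}n^m}{m!}\cdot\frac{\E|\braket X{\sqrt\rho\,\bU}|^{2m}}{m!}
    =e^{-n}\sum_{m\geq0}\frac{\E|\bz|^{2m}}{(m!)^2}.
\end{equation*}
The variable $\bz$ is bounded. Since $e^{i\theta}\bU$ has the same law as $\bU$, we have $\E[\bz^m\overline\bz^\ell]=0$ whenever $m\neq\ell$. So the density equals
\begin{equation*}
    e^{-n}\sum_{m,\ell\geq0}\frac{\E[\bz^m\overline\bz^\ell]}{m!\,\ell!}
    =\E e^{\bz+\overline\bz-n}
    =\E_{\bU}\exp\Big(2\operatorname{Re}\braket X{\sqrt{n\rho}\,\bU}-\norm{\sqrt{n\rho}\,\bU}_2^2\Big).
\end{equation*}
By~\eqref{eq:shift}, this is the density of $\sqrt{n\rho}\,\bU+\bG$.
\end{proof}

\section{Spectrum learning in the Gaussian model}

In this section, we prove Theorem~\ref{thm:main}. Recall the cosine sums $\phi_\alpha$ from~\eqref{eq:phi}. Our algorithm uses the following frequency cutoff and weighted $L^2$ norm:
\begin{equation*}
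    T:=\frac{\log d}{24}\sqrt{\frac nd},\qquad\qquad \norm f_T^2:=\int_{-T}^T\frac{|f(t)|^2}{t^2}\,dt.
\end{equation*}

\begin{figure}[H]
Given a rate $n>0$ and a supply of copies of $\rho$:
\begin{enumerate}
    \item Obtain $\bY$ from the \textbf{Gaussian measurement} of Figure~\ref{fig:measurement}.
    \item Draw a fresh Ginibre matrix $\bG'$, and \textbf{estimate the cosine sums} by
    \begin{equation*}
        \hphi(t):=\frac12\tr e^{it\bZ},\qquad\text{where}\quad
        \bZ:=\underbrace{\begin{pmatrix}0&\bY\\\bY^\dagger&0\end{pmatrix}}_{\bH}
        +\underbrace{\frac1{\sqrt n}\begin{pmatrix}0&\bG'\\-(\bG')^\dagger&0\end{pmatrix}}_{\bK}.
    \end{equation*}
    \item \textbf{Fit a spectrum}: output a minimizer $\halpha$ of $\norm{\hphi-\phi_\beta}_T$ over $\beta\in\Delta$.
\end{enumerate}
\caption{Spectrum estimation by fitting cosine sums.}
\label{fig:algorithm}
\end{figure}

The functions $\hphi$ and $\phi_\beta$ are smooth and equal $d$ at $t=0$, so the objective in Step~3 is finite. It is continuous on the compact set $\Delta$, so a minimizer exists; we break ties lexicographically.

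\begin{theorem}[Theorem~\ref{thm:main} restated]\label{thm:restated}
Let $n=\lceil(4000\,d/(\eps\log d))^2\rceil$. With probability at least $0.99$, the algorithm in Figure~\ref{fig:algorithm} requests at most $2n$ copies and its output satisfies $\dtv(\alpha,\halpha)\leq\eps$.
\end{theorem}

To get an algorithm with a fixed budget of $2n$ copies, output an arbitrary element of $\Delta$ whenever more are requested. We analyze Steps~2 and~3 in turn, and then combine them.

\subsection{Estimating the cosine sums}

\begin{lemma}[Error of the cosine sum estimator]\label{lem:estimate}
For every state $\rho$ with spectrum $\alpha$ and every $t\in[-T,T]$,
\begin{equation*}
    \E\big|\hphi(t)-\phi_\alpha(t)\big|^2\leq\frac{2d^{5/4}}{n}\cdot t^2.
\end{equation*}
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:tool}, we may take $\bY=\sqrt\rho\,\bU+\bG/\sqrt n$. Condition on $\bU$, and write $M=\sqrt\rho\,\bU$. Then
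\begin{equation*}
    \bZ=\begin{pmatrix}0&M\\M^\dagger&0\end{pmatrix}+\sqrt{\frac2n}\begin{pmatrix}0&\bA\\\bB&0\end{pmatrix},
    \qquad\text{where}\quad\bA=\frac{\bG+\bG'}{\sqrt2},\quad\bB=\frac{(\bG-\bG')^\dagger}{\sqrt2}.
\end{equation*}
By the invariance of $\gamma$ under unitaries and conjugation, $\bA$ and $\bB$ are independent Ginibre matrices. Thus $\hphi(t)=F(\bA,\bB)$, where $F$ is an entire function of $2d^2$ independent standard complex Gaussians. The first matrix above has eigenvalues $\pm\sqrt{\alpha_j}$, so $F(0,0)=\phi_\alpha(t)$.

We now bound the gradient of $F$. Differentiating the power series and using cyclicity of the trace gives $\frac{\partial}{\partial Z_{jk}}\tr e^{itZ}=it\,(e^{itZ})_{kj}$. So the partial derivatives of $F$ are distinct entries of the $2d\times2d$ matrix $\frac{it}2\sqrt{2/n}\cdot e^{it\bZ}$, and
\begin{equation*}
    \norm{\nabla F(\bA,\bB)}^2\leq\frac{t^2}{2n}\norm{e^{it\bZ}}_2^2\leq\frac{d\,t^2}{n}\norm{e^{it\bZ}}_\infty^2.
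\end{equation*}
By the Lie product formula, $e^{it\bZ}=\lim_{k\to\infty}(e^{it\bH/k}e^{it\bK/k})^k$. The factors $e^{it\bH/k}$ are unitary because $\bH$ is Hermitian. Hence
\begin{equation*}
    \norm{e^{it\bZ}}_\infty\leq e^{|t|\cdot\norm\bK_\infty}\leq e^{T\norm{\bG'}_\infty/\sqrt n}.
\end{equation*}
Lemmas~\ref{lem:poincare} and~\ref{lem:norm} now give
\begin{equation*}
    \E\big|\hphi(t)-\phi_\alpha(t)\big|^2\leq\frac{d\,t^2}n\cdot\E e^{2T\norm{\bG'}_\infty/\sqrt n}
    \leq\frac{d\,t^2}n\cdot\exp\Big(6T\sqrt{d/n}+2T^2/n\Big).
\end{equation*}
By our choice of $T$, we have $6T\sqrt{d/n}=\frac14\log d$ and $2T^2/n=(\log d)^2/(288d)\leq\log2$. This proves the bound for every value of $\bU$, and hence on average.
\end{proof}

\subsection{From cosine sums to spectra}

\begin{lemma}[Low frequencies control the spectrum]\label{lem:stable}
For all $\alpha,\beta\in\Delta$,
\begin{equation*}
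    \dtv(\alpha,\beta)\leq\frac{14\sqrt d}T+\frac{48d}{T^2}+2\norm{\phi_\alpha-\phi_\beta}_T^2.
\end{equation*}
\end{lemma}

\begin{proof}
List the numbers $\pm\sqrt{\alpha_j}$ as $a_1\geq\dots\geq a_{2d}$, and the numbers $\pm\sqrt{\beta_j}$ as $b_1\geq\dots\geq b_{2d}$. Consider the difference of their counting functions,
\begin{equation*}
    f(x):=\sum_{j=1}^{2d}\big(1\{x<a_j\}-1\{x<b_j\}\big).
\end{equation*}
It is integer-valued and vanishes outside $[-1,1]$. Since both lists are sorted, no two summands have opposite signs at the same $x$. Since also $a_jb_j\geq0$, we get
\begin{equation}\label{eq:tv}
    \int_{-1}^1|x|\,|f(x)|\,dx=\sum_{j=1}^{2d}\frac{|a_j^2-b_j^2|}2=2\,\dtv(\alpha,\beta).
\end{equation}

We smooth $f$ with the Jackson kernel $\frac3{2\pi}(\sin(u)/u)^4$. This probability density has second moment $3/4$. Its Fourier transform is proportional to the fourfold convolution of $1_{[-1,1]}$, and so is supported on $[-4,4]$. Let $\bxi$ be $4/T$ times a sample from it. Then $\E\bxi^2=12/T^2$, and $\E e^{it\bxi}=0$ for $|t|>T$. Define $h(x):=\E f(x-\bxi)$.

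First, $h$ is close to $f$. Shifting a step $1\{x<a\}$ by $\xi$ changes it only on an interval of length $|\xi|$, on which $|x|\leq|a|+|\xi|$. The function $f$ has $4d$ steps, and $\sum_j(|a_j|+|b_j|)\leq4\sqrt d$ by Cauchy--Schwarz. Therefore
\begin{equation}\label{eq:close}
    \int_\R|x|\,|f(x)-h(x)|\,dx\leq4\sqrt d\cdot\E|\bxi|+4d\cdot\E\bxi^2\leq\frac{14\sqrt d}T+\frac{48d}{T^2}.
\end{equation}

Second, $h$ is small. The Fourier transform of $f$ is
\begin{equation*}
    \int_\R f(x)e^{itx}\,dx=\sum_{j=1}^{2d}\frac{e^{ita_j}-e^{itb_j}}{it}=\frac{2(\phi_\alpha(t)-\phi_\beta(t))}{it},
\end{equation*}
and that of $h$ is this times $\E e^{it\bxi}$. By Plancherel's theorem,
\begin{equation}\label{eq:small}
    \int_\R h(x)^2\,dx\leq\frac4{2\pi}\norm{\phi_\alpha-\phi_\beta}_T^2\leq\norm{\phi_\alpha-\phi_\beta}_T^2.
\end{equation}

Finally, $|f|\leq2|f-h|+4h^2$ at every point. Indeed, if $|h|\leq|f|/2$ then $|f|\leq2|f-h|$, and otherwise $|f|\leq f^2\leq4h^2$ because $f$ is an integer. Substituting this into~\eqref{eq:tv}, and applying~\eqref{eq:close} and~\eqref{eq:small}, proves the lemma.
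\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:restated}]
Let $\eta:=\sqrt d/T=24d/(\sqrt n\log d)$, so that $\eta\leq0.006\,\eps$. Since $\alpha$ is a candidate in Step~3, the triangle inequality gives $\norm{\phi_\alpha-\phi_{\halpha}}_T\leq2\norm{\hphi-\phi_\alpha}_T$. So by Lemma~\ref{lem:stable},
\begin{equation}\label{eq:final}
    \dtv(\alpha,\halpha)\leq14\eta+48\eta^2+8\norm{\hphi-\phi_\alpha}_T^2.
\end{equation}
Integrating Lemma~\ref{lem:estimate} over $t$, and using $(\log d)^2\leq9d^{1/4}$, we get
\begin{equation*}
    \E\norm{\hphi-\phi_\alpha}_T^2\leq\frac{4Td^{5/4}}n=\frac{(\log d)^2}{144\,d^{1/4}}\cdot\eta\leq\frac\eta{16}.
\end{equation*}
By Markov's inequality, the last term of~\eqref{eq:final} is at most $100\eta$ except with probability $0.005$. In that case, $\dtv(\alpha,\halpha)\leq162\eta\leq\eps$. By Chebyshev's inequality, the number of copies $\bm m\sim\mathrm{Poisson}(n)$ exceeds $2n$ with probability at most $1/n\leq0.005$. A union bound finishes the proof.
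\end{proof}

\section{A further application of the Gaussian model}

Our proof did not use the relative error bound that is the main tool of~\cite[Theorem~1.3]{PSTW26}. That bound also follows quickly from Theorem~\ref{thm:tool}, with a different estimator.

\begin{corollary}[A relative error bound]
Let $n\geq200$ and $\hrho:=\bY\bY^\dagger$. With probability at least $0.99$, the Gaussian measurement requests at most $2n$ copies, and every unit vector $\ket w$ satisfies
\begin{equation*}
    \big|\bra w(\hrho-\rho)\ket w\big|\leq14\sqrt{\frac dn\cdot\bra w\rho\ket w}+49\cdot\frac dn.
\end{equation*}
\end{corollary}

\begin{proof}
The number of copies is bounded as above. By Lemma~\ref{lem:norm} with $s=4\sqrt d$ and Markov's inequality, $\norm\bG_\infty\leq7\sqrt d$ except with probability $e^{-8d}\leq0.005$. On this event, for every $\ket w$, the vector $\bY^\dagger\ket w$ is within $7\sqrt{d/n}$ of $\bU^\dagger\sqrt\rho\ket w$. The squared lengths of these two vectors are $\bra w\hrho\ket w$ and $\bra w\rho\ket w$, which gives the claim.
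\end{proof}

\end{document}
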